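# The sharp form of the second Marshall inequality in convex estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second Marshall inequality of Balabdaoui and Rufibach compares the twice integrated Least Squares estimator of a convex density with the integrated empirical distribution function. We show that it is false, with their constant 1 or with any other, and we determine what is true in its place. Over all samples of size $n$, the best constant has exact order $n^{3/4}$. For an i.i.d. sample from a convex density, the inequality holds with constant $t$, for all comparison functions at once, with probability at least $1-C\exp(-ct^{3/4})$. Here $c$ and $C$ depend neither on $n$ nor on the density, and the exponent $3/4$ is optimal.

**Key words and phrases:** Convex density, Divided difference, Kiefer–Wolfowitz theorem, Least Squares estimation, Marshall's lemma, Small ball probability.

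## 1 Introduction and main result

### 1.1 Marshall's lemma and its extensions

Let $\mathbb G_n$ be the empirical distribution function of distinct positive numbers $X_1,\dots,X_n$, and let $\|\cdot\|$ be the supremum norm on $[0,\infty)$. Marshall (1970) observed that replacing $\mathbb G_n$ by its least concave majorant cannot increase the distance to any concave function. Thus the distribution function of the Grenander estimator inherits every uniform error bound for $\mathbb G_n$. This observation is also the starting point of the theorem of Kiefer and Wolfowitz (1976).

Dümbgen, Rufibach and Wellner (2007) found an analogue for convex densities. If $\widehat G_n$ is the distribution function of the Least Squares estimator (LSE) and $G'$ is convex, then

$$\|\widehat G_n-G\|\le 2\|\mathbb G_n-G\|. \tag{1.1}$$

Balabdaoui and Durot (2015) gave a discrete version. Kim, Guntuboyina and Samworth (2018) obtained one for the log-concave maximum likelihood estimator, with a restricted class of comparison functions. All these results concern distribution functions. Our subject is the inequality for their integrals.

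### 1.2 The convex LSE and the second Marshall inequality

The LSE $\widehat g_n$ minimizes $\frac12\int g^2-\int g\,d\mathbb G_n$ over integrable convex functions on $[0,\infty)$. Put $\widehat H_n(x)=\int_0^x\widehat G_n$ and $\mathbb H_n(x)=\int_0^x\mathbb G_n$. By Groeneboom, Jongbloed and Wellner (2001, Section 2), $\widehat g_n$ is a nonincreasing piecewise linear density with finitely many knots. It vanishes beyond its last knot, which exceeds $\max_iX_i$. It is characterized by

$$\widehat H_n\ge\mathbb H_n,\quad\text{with equality at the knots.} \tag{1.2}$$

We count $0$ as a knot. By (1.2), the inequality is strict at the observations, $\widehat G_n=\mathbb G_n$ at the knots, and $\widehat H_n=\mathbb H_n$ beyond the last knot. In particular $\widehat g_n$ has mean $\bar X_n=n^{-1}\sum_iX_i$.

Let $\mathcal C$ be the class of continuous functions on $[0,\infty)$ with a convex second derivative on $(0,\infty)$. Theorem 1.2 of Balabdaoui and Rufibach (2007) asserts that, for every $H$ with convex second derivative,

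$$\|\widehat H_n-H\|\le\|\mathbb H_n-H\|. \tag{1.3}$$

Balabdaoui and Wellner (2007) rely on (1.3) for their integrated Kiefer–Wolfowitz theorem.

### 1.3 A counterexample

Inequality (1.3) already fails for $n=1$. Take $X_1=1$. Then (1.2) gives $\widehat H_1(x)=x-1+(1-x/3)_+^3$. Let

$$H(x)=x-1+(1-x/2)_+^3,$$

whose second derivative $\frac32(1-x/2)_+$ is convex. The function $\mathbb H_1-H=(1-x)_+-(1-x/2)_+^3$ has minimum $-1/8$ and maximum $\frac43\sqrt{2/3}-1<1/8$. Hence

$$\|\mathbb H_1-H\|=\frac{27}{216}<\frac{37}{216}=(\widehat H_1-H)(1).$$

The gap lies in the proof of Proposition 2.4 of Balabdaoui and Rufibach (2007). There an auxiliary cubic is chosen according to the endpoint at which a maximum is attained, but that endpoint depends on the cubic. We know of no earlier correction.

### 1.4 The sharp form of the inequality

For a given sample, the best constant in (1.3) is

$$K_n=\sup\left\{\frac{\|\widehat H_n-H\|}{\|\mathbb H_n-H\|}:\ H\in\mathcal C,\ \|\mathbb H_n-H\|<\infty\right\}.$$

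We determine its order both for random samples and in the worst case. For a density $g_0$ with distribution function $G_0$, write $H_0(x)=\int_0^xG_0$. The *triangular density* is $2(1-x)_+$ on $(0,\infty)$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

**Theorem 1.1.**

*(i) Let $X_1,\dots,X_n$ be i.i.d. from any convex density on $(0,\infty)$. Then for all $n\ge1$ and $t>0$,*

$$\mathbb P(K_n>t)\le C\exp(-ct^{3/4}).$$

*(ii) For i.i.d. samples from the triangular density and every $t\ge1$,*

$$\liminf_{n\to\infty}\mathbb P\big(\|\widehat H_n-H_0\|>t\|\mathbb H_n-H_0\|\big)\ge\exp(-Ct^{3/4}).$$

*(iii) For every sample of $n$ distinct positive numbers, $K_n\le Cn^{3/4}$, and for every $H\in\mathcal C$,*

$$\|\widehat H_n-H\|\le\|\mathbb H_n-H\|+\big(6\bar X_n\|\mathbb H_n-H\|\big)^{1/2}. \tag{1.4}$$

*(iv) Let $g_0$ be the triangular density. For every large $n$ there is a sample in $(0,1)$ with $\|\mathbb H_n-H_0\|\le Cn^{-3/2}$ and $\|\widehat H_n-H_0\|\ge cn^{-3/4}$.*

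Part (i) needs no smoothness, strict convexity, boundedness or moment condition. Part (ii) shows that its exponent is optimal, even if one only compares with the true $H_0$. Part (iv) shows that both exponents in (iii) are optimal.

We deduce the theorem from the propositions of Section 2. It is convenient to give each observation mass one, so we put

$$Y=n\mathbb H_n,\quad \widehat Y=n\widehat H_n,\quad R=\widehat Y-Y,\quad r=\|R\|,\quad d=\inf_{F\in\mathcal C}\|Y-F\|.$$

**Proof.** We have $d\le r<\infty$, and $d>0$ by Proposition 2.1. The triangle inequality gives $K_n\le1+r/d$.

(i) It suffices to bound $\mathbb P(r>td)$ for $t$ above an absolute constant. Let $T=t^{3/4}$, and let $\pi=Ce^{-cT}<1$ be the bound in Proposition 2.4. Put $\epsilon=\sup\{u:\mathbb P(d\le u)\le\pi\}$. Then $0<\epsilon<\infty$ and

$$\mathbb P(d<\epsilon)\le\pi<\mathbb P(d\le2\epsilon).$$

By Proposition 2.4, the sum $\Lambda(\epsilon)$ defined in (2.5) is therefore at most $e^{-T}$. Proposition 2.3 now yields

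$$\mathbb P(r>td)\le\pi+Cte^{-T}+Ce^{-ct}\le Ce^{-cT}.$$

(ii) Let $E_n=\mathbb H_n-H_0$, which is constant on $[1,\infty)$, and let $\delta=1/(48t)$. By Proposition 2.5, the event in (ii) contains $\{E_n(\delta)>\|E_n\|/4\}$. By Donsker's theorem, $\sqrt nE_n$ converges in law in $C[0,1]$ to the process $\xi$ of Proposition 2.6. That proposition and the portmanteau theorem for open sets give the claim.

(iii) Proposition 2.2 gives $r/d\le Cn^{3/4}$. Proposition 2.1 gives $r^2\le6n\bar X_nd$, which implies (1.4).

(iv) Let $q_i=1-\sqrt{1-i/n}$, so that $G_0(q_i)=i/n$ and $q_i-q_{i-1}\le n^{-1/2}$. Start with the sample $x_i=n\int_{q_{i-1}}^{q_i}xg_0(x)\,dx$. For this sample $E_n(q_i)=0$ for all $i$ and $|E_n'|\le1/n$, so $\|E_n\|\le n^{-3/2}$.

Now replace $x_i$ by $x_i/2$ for $i\le j=\lceil n^{1/4}\rceil$. We have $q_j\asymp n^{-3/4}$, and hence

$$e:=\tfrac12\int_0^{q_j}xg_0(x)\,dx\asymp n^{-3/2}.$$

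The replacement adds to $E_n$ a function with values in $[0,e]$ that equals $e$ at $q_j$. For the new sample, $\|E_n\|\le Cn^{-3/2}$, while Proposition 2.5 gives $\|\widehat H_n-H_0\|\ge e/(12q_j)\ge cn^{-3/4}$. $\square$

**Transfer of error bounds.** By (i), each moment of $K_n$ is bounded uniformly over $n$ and all convex densities. For sampling from a convex density, every rate in probability for $\|\mathbb H_n-H\|$ therefore passes to $\|\widehat H_n-H\|$ without loss. The function $H\in\mathcal C$ may depend on the data, and the density may depend on $n$.

**The integrated Kiefer–Wolfowitz theorem.** The rate for which (1.3) was designed can be recovered without it. Suppose that $g_0$ is a bounded convex density and that $g_0(x)-\kappa x^2/2$ is convex on $[0,\alpha']$ for some $\kappa>0$. Then, for $0<\alpha<\alpha'$ and $L_n=n^{-1}\log n$,

$$\sup_{[0,\alpha]}|\widehat H_n-\mathbb H_n|=O(L_n^{4/5})\quad\text{almost surely.}$$

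Indeed, $G_0$ is not quadratic on $[\alpha,\alpha']$. So by (1.1), almost surely for large $n$ there is a knot in $(\alpha,\alpha')$. Consider a knot interval $[a,b]\subset[0,\alpha']$ of length $\ell$. There $\widehat H_n$ is the cubic Hermite interpolant of $\mathbb H_n$. Interpolating $H_0$ and $\mathbb H_n-H_0$ separately gives

$$0\le(\widehat H_n-\mathbb H_n)(x)\le C\ell w-\kappa(x-a)^2(b-x)^2/24,$$

where $w$ is the oscillation of $\mathbb G_n-G_0$ on $[a,b]$. Bernstein's inequality on a grid and the Borel–Cantelli lemma give $w=O(\sqrt{\ell L_n}+L_n)$ almost surely, uniformly over intervals. Evaluating at the midpoint, as Groeneboom, Jongbloed and Wellner (2001) do, yields $\ell=O(L_n^{1/5})$. The claim follows.

**Higher order monotonicity.** Balabdaoui and Rufibach (2007) raise the possibility of a version of (1.3) for the $k$-monotone LSE, with $(-1)^kH^{(2k-2)}$ convex. For no $k\ge2$ does this hold with a constant depending only on $k$.

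To see this, let $\widehat H_n$, $\mathbb H_n$ and $H_0$ denote, in this paragraph only, the $k$-fold integrals of that LSE, of $d\mathbb G_n$ and of $g_0(x)=k(1-x)_+^{k-1}$. Again $\widehat H_n\ge\mathbb H_n$ (Balabdaoui and Wellner, 2010). Repeat the proof of Proposition 2.5 with a node of multiplicity $k-1$ at $0$ and $k+1$ fixed nodes in $[1/2,1]$. For $E_n=\mathbb H_n-H_0$ and $\delta<1/4$, it gives

$$E_n(\delta)\le C_k\delta^{k-1}\sup_{[0,1]}|\widehat H_n-H_0|.$$

On $[1,\infty)$, $E_n$ equals a polynomial $p_n$ of degree at most $k-2$. Take $H=H_0+p_n$. The Gaussian limit of $\sqrt nE_n$ in $C^{k-2}[0,1]$ has in its support the bump $\chi(\cdot/\delta)$ from the proof of Proposition 2.6. When $\sqrt nE_n$ is close enough to this bump, $\sqrt n\|\mathbb H_n-H\|\le2$ and $\sqrt n\|\widehat H_n-H\|\ge\delta^{1-k}/(2C_k)-1$. Since $\delta$ is arbitrary, the ratio is unbounded.

## 2 Intermediate results and proofs

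### 2.1 The results

Like Balabdaoui and Rufibach (2007), we use the following fact (Bullen, 1971). If $F$ is continuous on an interval and $F''$ is convex in its interior, then for $x_0<\dots<x_4$ in that interval,

$$[x_0,\dots,x_4]F=\sum_{i=0}^4\frac{F(x_i)}{\prod_{j\ne i}(x_i-x_j)}\ge0. \tag{2.1}$$

The coefficients have signs $+,-,+,-,+$.

From now on, $[a,b]$ is the leftmost interval between consecutive knots on which $R$ attains its maximum $r>0$. Let $N(I)$ be the number of observations in $I$, and put

$$\widehat f=n\widehat g_n,\qquad \ell=b-a,\qquad\gamma=\widehat f(a),\qquad\Gamma=\gamma\ell,\qquad M=N((a,\infty)).$$

Both $R$ and $R'$ vanish at $a$ and $b$, and $dR'=\widehat f\,dx-dN$. Since $\widehat f$ is affine, nonnegative and nonincreasing on $[a,b]$,

$$\gamma(b-x)/\ell\le\widehat f(x)\le\gamma\ \text{ on }[a,b],\qquad 1\le N([a,b])\le\Gamma\le2M. \tag{2.2}$$

The first two results hold for every sample. They show that if $r/d$ is large, then $R$ rises steeply next to a knot, and $[a,b]$ contains many observations.

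**Proposition 2.1.** *For $0<\delta\le\ell/2$, let $\rho(\delta)$ be the maximum of $R$ on $[a,a+\delta]\cup[b-\delta,b]$. Then*

$$r\le\frac{\ell}{2\delta}\big(2d+\rho(\delta)\big). \tag{2.3}$$

*Moreover, $r^2\le\gamma\ell^2d\le6n\bar X_nd$.*

**Proposition 2.2.** *If $t\ge400$ and $r>td$, then*

$$r\le\gamma\ell^2/t,\qquad\Gamma\ge ctM^{1/4},\qquad ct^{4/3}\le\Gamma\le2n.$$

Now let the sample be i.i.d. from a convex density $g_0$, which is necessarily nonincreasing. Put $f=ng_0$ and $m(I)=\int_If$, and let $\mu$ be the nonnegative measure $f''$ on $(0,\infty)$. For an interval $J$ of length $|J|$ with $m(J)>0$, define

$$s_J=|J|\sqrt{m(J)},\qquad\beta_J=|J|^2\mu(J)/\sqrt{m(J)}.$$

Thus $s_J$ is the scale of the fluctuations of $Y$ on $J$, and $\beta_J$ measures curvature on that scale. Fix $t\ge t_0$, where $t_0$ is a sufficiently large absolute constant, and write $T=t^{3/4}$.

**Definition 2.1.** *For $\epsilon>0$, let $\mathcal J(\epsilon)$ be the family of dyadic intervals $J=(j2^i,(j+1)2^i)$, with integers $i$ and $j\ge0$, such that*

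$$\sup_Jf\le4\inf_Jf,\qquad m(J)\ge t,\qquad|J|^2\mu(J)\le m(J),\qquad t^2\epsilon\le1200\,|J|\,m(J). \tag{2.4}$$

*With the absolute constant $c_1$ of the next proposition, put*

$$z_J=t^{3/2}\epsilon/s_J+\beta_J,\qquad\Lambda(\epsilon)=\sum_{J\in\mathcal J(\epsilon)}\exp(-c_1z_J^2). \tag{2.5}$$

The sum $\Lambda(\epsilon)$ is deterministic, and we never need to evaluate it. If it is small, a large ratio $r/d$ with $d\ge\epsilon$ is unlikely. If it is not small, then $d\le2\epsilon$ is unlikely. This alternative is what removes the dependence on $n$ and $g_0$.

**Proposition 2.3.** *There is an absolute constant $c_1>0$ such that, for all $t\ge t_0$ and $\epsilon>0$,*

$$\mathbb P(r>td,\ d\ge\epsilon)\le Ct\Lambda(\epsilon)+Ce^{-ct}.$$

**Proposition 2.4.** *If $t\ge t_0$ and $\Lambda(\epsilon)>e^{-T}$, then $\mathbb P(d\le2\epsilon)\le Ce^{-cT}$.*

The last two results supply the lower bounds. In both, $g_0$ is the triangular density. The limit theory of the LSE in this case is due to Chen and Wellner (2016), but we do not need it.

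**Proposition 2.5.** *For every sample and $0<\delta<1/4$,*

$$(\mathbb H_n-H_0)(\delta)\le12\,\delta\,\|\widehat H_n-H_0\|.$$

**Proposition 2.6.** *Let $\xi(x)=\int_0^x\mathbb U(G_0(u))\,du$, where $\mathbb U$ is a Brownian bridge. For $0<\delta<1/4$,*

$$\mathbb P\big(\xi(\delta)>\|\xi\|/4\big)\ge\exp(-C\delta^{-3/4}).$$

### 2.2 Proofs

**Proof of Proposition 2.1.** Write $\rho=\rho(\delta)$. Let $F\in\mathcal C$ with $e=\|Y-F\|<\infty$, and put $D=\widehat Y-F$, so that $|D-R|\le e$. Define

$$p(x)=(2e+\rho)\frac{(x-a)(b-x)}{\delta(\ell-\delta)}-e.$$

On $[a,b]$ the function $p-D$ is $F$ plus a cubic, so it satisfies (2.1). It is nonpositive at $a$ and $b$, and nonnegative at $a+\delta$ and $b-\delta$. For $a+\delta<x<b-\delta$, applying (2.1) to these four points and $x$ gives $p(x)\ge D(x)$. Therefore

$$R(x)\le p(x)+e\le\frac{(2e+\rho)\ell^2}{4\delta(\ell-\delta)}\le\frac{\ell}{2\delta}(2e+\rho).$$

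On the rest of $[a,b]$ we have $R\le\rho$. Taking the infimum over $F$ proves (2.3).

Since $dR'\le\gamma\,dx$, we have $\rho(\delta)\le\gamma\delta^2/2$, and so $r\le\ell d/\delta+\gamma\ell\delta/4$. This also holds for $\delta>\ell/2$, because $r=\rho(\ell/2)\le\gamma\ell^2/8$. Minimizing over $\delta>0$ gives $r^2\le\gamma\ell^2d$. Finally, by (2.2),

$$n\bar X_n\ge\int_a^b(x-a)\widehat f(x)\,dx\ge\gamma\ell^2/6.\qquad\square$$

**Proof of Proposition 2.2.** Put $e=r/t>d$. Proposition 2.1 gives

$$r\le\gamma\ell^2/t,\qquad e\le\gamma\ell^2/t^2. \tag{2.6}$$

Choose $F\in\mathcal C$ with $\|Y-F\|\le e$, and let $\phi=F''$. Since $Y$ is eventually affine with slope $n$, the convex function $\phi$ tends to $0$ at infinity. So $\phi$ is nonnegative and nonincreasing, and

$$S(u):=n-F'(u)=\int_u^\infty\phi.$$

Comparing the second differences of $F$ and $Y$ gives, for $u\ge h>0$,

$$h^2\phi(u+h)-4e\le\sum_i(h-|X_i-u|)_+\le h^2\phi(u-h)+4e, \tag{2.7}$$

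where $\phi(0)$ means $\phi(0+)$. Let $x=a+\ell/2$. Taking $h=\ell/4$ and $u=a+h$ in (2.7), we obtain $\phi(x)\le4\gamma+64e/\ell^2\le5\gamma$. We claim that

$$M/24\le S(x)\le C(e\gamma)^2. \tag{2.8}$$

For the lower bound, let $\widehat S(u)=\int_u^\infty\widehat f$. On $[a,b]$ this is a quadratic in $b-u$ with nonnegative coefficients, and $\widehat S(a)=M$. Thus $\widehat S(u)\ge M(b-u)^2/\ell^2$, and

$$\frac{M\ell}{24}\le\int_x^b\widehat S\le\int_x^bS+r+2e\le\frac{\ell S(x)}2+\frac{4M\ell}t.$$

The last step uses (2.2) and (2.6). Since $t\ge400$, the lower bound follows.

For the upper bound, let $v=\max_iX_i$. Then $v\ge b-\ell/4$. Otherwise $R''=\widehat f$ on $[b-\ell/4,b]$, and (2.2) would give $R(b-\ell/4)\ge\gamma\ell^2/384>r$. Also $\int_v^{v+e}S\le2e$, so $S(v+e)\le2$. With $y=v-8e$, it follows that

$$S(u)\le2+9e\phi(u)\quad\text{for all positive }u\ge y.$$

If $x>y$, then $e>\ell/32$ and $e\gamma>\Gamma/32\ge1/32$. Hence $S(x)\le2+45e\gamma\le C(e\gamma)^2$.

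If $x\le y$, then (2.7) with $u=v$ and $h=8e$ gives $e\phi(y)\ge1/16$. Hence $S(y)\le656e^2\phi(y)^2$. Since $\phi$ lies above its tangents, $S\ge\phi^2/(2|\phi'|)$ almost everywhere on $(0,y]$. Consequently

$$(S/\phi^2)'=(2S|\phi'|-\phi^2)/\phi^3\ge0$$

there, and $S(x)\le656e^2\phi(x)^2\le C(e\gamma)^2$. This proves (2.8).

By (2.6), $e\gamma\le(\Gamma/t)^2$. So (2.8) gives $M\le C(\Gamma/t)^4$. The remaining assertions follow from $\Gamma\le2M\le2n$. $\square$

**Proof of Proposition 2.3.** We attach to each dyadic interval $J$ a variable $Z_J$ with Gaussian tails. We then show that, outside an exceptional event, $r>td$ and $d\ge\epsilon$ force $Z_J\ge cz_J$ for some $J\in\mathcal J(\epsilon)$.

*Step 1: the variables $Z_J$.* Given the sample, let $V_1,\dots,V_n$ be independent, with $V_i$ uniform on $[0,f(X_i)]$. For $\lambda>0$, put

$$N^\lambda(I)=\#\{i:X_i\in I,\ V_i\le\lambda\},\qquad m^\lambda(I)=\mathbb EN^\lambda(I)=\int_I\min(f,\lambda).$$

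Below, $I$ always denotes an interval. If $L$ is an interval with $m^\lambda(L)\le v$, and $0<w\le v$, then

$$\mathbb P\Big(\sup_{I\subset L}|N^\lambda(I)-m^\lambda(I)|\ge w\Big)\le4e^{-cw^2/v}. \tag{2.9}$$

To see this, apply Bernstein's inequality to the event $|N^\lambda(L)-m^\lambda(L)|\ge w/2$. On its complement, condition on $N^\lambda(L)$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990).

For dyadic $J$ with $m(J)>0$, let $\lambda=60m(J)/|J|$, and let $J^*$ be the set of positive numbers within distance $20|J|$ of $J$. Define

$$\Omega_J=\min\Big\{m(J),\ \sup_{I\subset J^*}|N^\lambda(I)-m^\lambda(I)|\Big\},$$

$$\omega_J=\sup\big\{m^\lambda(I)-N^\lambda(I):I\subset J^*,\ |I|\le40|J|/t\big\},\qquad Z_J=\frac{\Omega_J+\sqrt t\,\omega_J}{\sqrt{m(J)}}.$$

For $\Omega_J$, use (2.9) with $L=J^*$ and $v=41\lambda|J|$. For $\omega_J$, choose at most $Ct$ intervals $L$ of length $80|J|/t$ such that each $I$ in the supremum lies in one of them, and use (2.9) with $v=80\lambda|J|/t$. In both cases the variable never exceeds $v$, so the restriction $w\le v$ is harmless. We obtain

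$$\mathbb P(Z_J\ge z)\le Cte^{-cz^2}\quad\text{for all }z>0. \tag{2.10}$$

*Step 2: the exceptional event.* Let $\eta\in(0,1)$ be an absolute constant, to be chosen shortly. Let $U_1<\dots<U_n$ be the ordered values of $m((X_i,\infty))$, and put $U_0=0$ and $U_{n+1}=n$. These are uniform order statistics on $[0,n]$, so $U_{j+k}-U_j$ has the law of $U_k$. For $t_0$ large, binomial tail bounds give

$$\mathbb P\Big(|U_{j+k}-U_j-k|>\tfrac\eta3\big(k+t(j+1)^{1/4}\big)\Big)\le2\exp\big(-c\eta^2(k+t(j+1)^{1/4})\big).$$

Let $\mathcal E$ be the event that none of these deviations occurs. Summing over $j,k\ge0$ gives $\mathbb P(\mathcal E^c)\le Ce^{-ct}$.

Suppose $I$ contains $k$ observations and has $j$ observations to its right. Then $m(I)\le U_{j+k+1}-U_j$, and $m(I)\ge U_{j+k}-U_{j+1}$ if $k\ge1$. So on $\mathcal E$,

$$|N(I)-m(I)|\le\eta\big(k+t(j+1)^{1/4}\big).$$

From now on we work on $\mathcal E\cap\{r>td,\ d\ge\epsilon\}$. For $I\subset[a,b]$ we have $k\le\Gamma$ and $j\le M$. By Proposition 2.2, we can therefore fix $\eta$ so that

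$$|N(I)-m(I)|\le10^{-5}\Gamma\quad\text{for all }I\subset[a,b]. \tag{2.11}$$

*Step 3: comparison of $f$ and $\widehat f$.* Write $x_\theta=a+\theta\ell$. By (2.11), $m([a,b])\le2\Gamma$, so $f\le20\gamma$ on $[x_{0.1},b]$. Put

$$\Omega=\sup_{I\subset[x_{0.1},b]}|N(I)-m(I)|,\qquad A=20\Omega/\ell+800r/\ell^2.$$

By (2.6) and (2.11), $A\le\gamma/1000$ when $t_0$ is large.

The function $\zeta=f-\widehat f$ is convex on $(a,b)$. For $h=\ell/20$ and $x\in[x_{0.2},x_{0.8}]$,

$$\int(h-|u-x|)_+\zeta(u)\,du=\int_0^h(m-N)((x-s,x+s))\,ds-\big(R(x-h)-2R(x)+R(x+h)\big).$$

The right side has absolute value at most $h\Omega+2r=Ah^2$. Hence $\zeta(x)\le A$ by Jensen's inequality, and $\zeta\ge-A$ at some point within distance $h$ of $x$.

Use the first fact at $x_{0.2}$ and $x_{0.8}$, and the second at $x_{0.3}$ and $x_{0.7}$. By convexity, the one-sided derivatives of $\zeta$ on $(x_{0.35},x_{0.65})$ are at most $40A/\ell$ in absolute value. Now take a supporting line at a point within $h$ of $x_{0.5}$ where $\zeta\ge-A$. With $B=[x_{0.4},x_{0.6}]$, we conclude that

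$$\widehat f\le f+41A\ \text{ on }(a,b),\qquad\gamma/3\le f\le4\gamma/3\ \text{ on }B,\qquad\mu(B)\le80A/\ell. \tag{2.12}$$

The middle assertion uses $0.4\gamma\le\widehat f\le\gamma$ on $B$.

Choose a dyadic interval $J\subset B$ with $\ell/20<|J|\le\ell/10$. Then $m(J)\ge\gamma|J|/3\ge\Gamma/60$. The conditions (2.4) follow from (2.12), from $\Gamma\ge ct^{4/3}$, and from $t^2\epsilon\le t^2d\le\ell\Gamma$. So $J\in\mathcal J(\epsilon)$.

Moreover, $(a,b]\subset J^*$ and $\lambda\ge20\gamma$. Thus $N^\lambda=N$ and $m^\lambda=m$ on $[x_{0.1},b]$. Together with (2.11), this gives $\Omega\le\Omega_J$.

*Step 4: $Z_J$ is large.* Let $\delta=2\ell/t\le40|J|/t$. By (2.2) and (2.12), $\widehat f\le\min(f,\lambda)+41A$ on $(a,b)$. Also $N\ge N^\lambda$. So for almost every $u\in(0,\delta)$, both $R'(a+u)$ and $-R'(b-u)$ are at most $41Au+\omega_J$. Therefore

$$\rho(\delta)\le41A\delta^2/2+\delta\omega_J.$$

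Since $td<r$, (2.3) gives $r\le t\rho(\delta)/2\le41A\ell^2/t+\ell\omega_J$. Insert the definition of $A$ and absorb the resulting term $32800\,r/t$ into the left side. This yields

$$r\le C\ell(\Omega/t+\omega_J)\le Cs_JZ_J/\sqrt t.$$

It follows that $t^{3/2}\epsilon\le\sqrt t\,r\le Cs_JZ_J$. By (2.12), also

$$\beta_J\le C(\Omega+r/\ell)/\sqrt{m(J)}\le CZ_J.$$

Thus $Z_J\ge cz_J$. A union bound over $\mathcal J(\epsilon)$, using (2.10), completes the proof and determines $c_1$. $\square$

**Proof of Proposition 2.4.** We find many disjoint intervals, each of which has a chance to show that $d>2\epsilon$.

*Step 1: a test on one interval.* Let $I=(u,u+4h)$. Let $\psi$ be the piecewise linear function on $[0,4]$ with values $0,1,-2,1,0$ at $0,1,2,3,4$. Then

$$\sum_{j=0}^4(-1)^j\binom4jY(u+jh)=h\Psi_I,\qquad\text{where }\Psi_I=\sum_{X_i\in I}\psi\Big(\frac{X_i-u}h\Big).$$

By (2.1), the left side is at least $-16d$. Call $I$ a *witness* if $\Psi_I<-128\epsilon/|I|$. If a witness exists, then $d>2\epsilon$.

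Suppose that $m(I)>0$ and $\sup_If\le4\inf_If$, and put $y_I=\epsilon/s_I+\beta_I$. We claim that if $y_I/\sqrt{m(I)}$ is below a small absolute constant, then

$$\mathbb P\big(I\text{ is a witness}\mid N(I)=j\big)\ge ce^{-Cy_I^2}\quad\text{for }m(I)/2\le j\le2m(I). \tag{2.13}$$

Conditionally, $\Psi_I$ is a sum of $j$ i.i.d. terms, bounded by $2$ in absolute value and with variance at least $c$. The function $\psi$ is orthogonal to affine functions, and $f$ is within $|I|\mu(I)$ of an affine function on $I$. So each term has mean at most $2\beta_I/\sqrt{m(I)}$. Hence $I$ is a witness whenever the centered sum is less than $-200y_I\sqrt j$.

A centered sum of $i\ge1$ such terms has second moment at least $ci$ and fourth moment at most $Ci^2$. Its negative part therefore has mean at least $c\sqrt i$. By the Paley–Zygmund inequality, the sum is at most $-c_2\sqrt i$ with probability at least $c_2$, for an absolute $c_2\in(0,1)$.

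Split the $j$ terms into $g=1+\lfloor2(200y_I/c_2)^2\rfloor$ groups, each of size at least $j/(2g)$. This is possible because the hypothesis on $y_I$ ensures $g\le j$. With probability at least $c_2^g$, the centered sum is at most $-c_2\sqrt{gj/2}<-200y_I\sqrt j$. This proves (2.13).

*Step 2: choice of the intervals.* We construct disjoint intervals $I_1,\dots,I_L$ with $m(I_i)\ge ct^{1/4}$, to each of which (2.13) applies with a common lower bound $p\in(0,1]$, and such that

$$Lp\ge cT. \tag{2.14}$$

If $J\in\mathcal J(\epsilon)$ is divided into $q$ equal open intervals, at least $q/2$ of them satisfy $\mu(I)\le2\mu(J)/q$. Call these *good*. By (2.4), good intervals satisfy

$$m(I)\ge\frac{m(J)}{4q},\qquad y_I\le C\Big(\frac{q^{3/2}\epsilon}{s_J}+\frac{\beta_J}{q^{5/2}}\Big),\qquad\frac{y_I}{\sqrt{m(I)}}\le C\Big(\frac{q^2}{t^2}+\frac1{q^2}\Big). \tag{2.15}$$

Group the terms of $\Lambda(\epsilon)$ according to the integer $k\ge1$ for which $(k-1)T\le z_J^2<kT$. Since $\Lambda(\epsilon)>e^{-T}$, some group contains a finite family $\mathcal J'$ of cardinality

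$$\nu>2^{-k}\exp\big(c_1(k-1)T-T\big). \tag{2.16}$$

Put $z=\sqrt{kT}$ and $\sigma=t^{3/2}\epsilon/z$. Each $J\in\mathcal J'$ has $s_J>\sigma$ and $\beta_J<z$. By (2.4), it also satisfies $z^2\le z_J^2+T\le Cm(J)$.

Suppose first that some $J\in\mathcal J'$ has $s_J\ge z^4\sigma$. Take its good subintervals for $q=\lceil\max(T,z)\rceil\le2z^2$. By (2.15), they satisfy

$$m(I)\ge c\min(t/T,z)\ge ct^{1/4},\qquad y_I\le C(t^{-3/2}+z^{-3/2})\le1.$$

So (2.13) applies with $p=c$, and $L\ge T/2$. This gives (2.14).

Otherwise, $\sigma<s_J<z^4\sigma$ for all $J\in\mathcal J'$. Passing to a strictly larger dyadic interval at least doubles $s_J$. So for each $i$, the intervals with $2^i\sigma\le s_J<2^{i+1}\sigma$ are disjoint. Hence $\mathcal J'$ contains $\nu'$ disjoint intervals, where

$$\nu'\ge\max\big\{1,\ \nu/(1+4\log_2z)\big\}.$$

Take all their good subintervals for $q=\lceil T\rceil$. Since $t^{3/2}=T^2$, (2.15) gives

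$$m(I)\ge ct^{1/4},\qquad y_I\le Cz/\sqrt T=C\sqrt k,\qquad y_I/\sqrt{m(I)}\le Ct^{-1/2}.$$

So (2.13) applies with $p=ce^{-Ck}$, and $L\ge\nu'T/2$. If $k\le2+2/c_1$, then (2.14) follows from $\nu'\ge1$. For larger $k$, (2.16) gives $\nu\ge2^{-k}e^{c_1kT/2}$. Then $\nu'\ge e^{Ck}$ when $t_0$ is large, and (2.14) follows again.

*Step 3: conclusion.* Suppose that more than $L/2$ of the counts $N(I_i)$ lie outside $[m(I_i)/2,\,2m(I_i)]$. Then some union of at least $L/4$ of the intervals has a count below half its mean or above twice its mean. By binomial tail bounds and a union bound, this has probability at most

$$2^{L+1}\exp(-cLt^{1/4})\le e^{-L}.$$

Given all the counts, the configurations in the different intervals are independent. So by (2.13) and (2.14), the probability that there is no witness is at most $e^{-L}+(1-p)^{L/2}\le2e^{-cT}$. $\square$

**Proof of Proposition 2.5.** Since $H_0$ is a cubic on $[0,1]$, the function $D=\widehat H_n-H_0$ satisfies (2.1) there. Let $p$ be its cubic interpolant at $0,\frac14,\frac34,1$. Then

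$$D(\delta)-p(\delta)=\delta(\delta-\tfrac14)(\delta-\tfrac34)(\delta-1)\,[0,\delta,\tfrac14,\tfrac34,1]D\le0.$$

We have $D(0)=0$. At $\delta$, the Lagrange polynomials of the other three nodes are bounded in absolute value by $8\delta$, $8\delta/3$ and $\delta$. Together with (1.2), this gives

$$(\mathbb H_n-H_0)(\delta)\le D(\delta)\le p(\delta)\le12\delta\|D\|.\qquad\square$$

**Proof of Proposition 2.6.** The process $\xi$ is constant on $[1,\infty)$. It has the covariance of $x\mapsto(x-X)_+$, where $X$ has density $g_0$. Since $g_0\le2$, this covariance is dominated on $[0,1]$, as a quadratic form, by that of $\sqrt2\int_0^xW$, where $W$ is a Brownian motion.

Khoshnevisan and Shi (1998) proved that $\theta^{2/3}\log\mathbb P(\sup_{x\le1}|\int_0^xW|\le\theta)$ has a finite negative limit as $\theta\downarrow0$. By the inequality of Anderson (1955), it follows that

$$\mathbb P(\|\xi\|\le\theta)\ge\exp(-C\theta^{-2/3})\quad\text{for }0<\theta\le1.$$

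Fix a smooth function $\chi$ supported in $[1/2,3/2]$ with $0\le\chi\le\chi(1)=1$, and put $\varphi(x)=2\theta\chi(x/\delta)$. Then

$$\varphi(x)=\operatorname{Cov}\big((x-X)_+,\ \varphi''(X)/g_0(X)\big).$$

So $\varphi$ belongs to the Cameron–Martin space of $\xi$, with squared norm at most $\int_0^1(\varphi'')^2/g_0\le C\theta^2\delta^{-3}$. The Cameron–Martin formula, Jensen's inequality and the symmetry of the ball give

$$\mathbb P(\|\xi-\varphi\|\le\theta)\ge\exp\big(-C\theta^2\delta^{-3}-C\theta^{-2/3}\big).$$

On this event, $\xi(\delta)\ge\theta$ and $\|\xi\|\le3\theta$. The choice $\theta=\delta^{9/8}$ completes the proof. $\square$
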